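# Exact Asymptotic Minimax Risk in Functional Quadratic Regression with a Growing Number of Random Measurements per Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine the asymptotic minimax risk, including its constant, for the quadratic and linear parameter functions of functional quadratic regression. Each of $n$ predictor curves is seen through $N$ noisy measurements at independent uniform times, and $n$ and $N$ tend to infinity with no relation between them. The parameter functions range over Sobolev ellipsoids of order $b>1$. The predictor has independent, unskewed principal component scores and a covariance operator linked to the Sobolev scale, and scores and errors have moments of all orders. The mean, covariance, kurtoses and error variances are unknown, and no spacing of eigenvalues is required. The minimax risk is attained by a shrunken instrumental variable estimator that divides the measurements of each curve into three unequal groups. For bounded $N\ge4$ we obtain the optimal rate but not the constant. For $b>2$ and the usual trigonometric bases we also find the minimax rate for the intercept, which is slower than root-$n$ however densely the curves are sampled.

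*Some key words:* Functional data analysis; Instrumental variable; Longitudinal design; Minimax risk; Pinsker constant; Polynomial regression.

## 1. INTRODUCTION

Functional predictors are usually recorded at finitely many times and with error. In longitudinal studies the number of recordings per subject may be much smaller than the number of components needed to describe the regression relation. It is then of interest to know how much information such data contain, and how to extract all of it.

Yao & Müller (2010) introduced the functional quadratic model for this setting. Their Theorem 1 gives upper bounds in probability for the errors in estimating the intercept, the linear parameter function and the quadratic surface. The bounds involve inverse eigenvalue spacings and come without lower bounds. For sparse designs the estimator also requires the scores to have Gaussian kurtosis. Later work on quadratic and polynomial models includes a significance test (Horváth & Reeder, 2013) and convergence rates for regularized estimators, in some cases with matching lower bounds (Sun & Wang, 2020; Holzleitner & Pereverzyev, 2024; Gupta & Sampath, 2025). These results concern completely observed curves.

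More is known for the functional linear model. With complete curves, optimal rates are due to Hall & Horowitz (2007) and Cardot & Johannes (2010), and Meister (2011) obtained exact constants of the type discovered by Pinsker (1980). With discrete measurements, Zhou et al. (2023) treated sufficiently dense designs, and Yan & Yao (2026a,b) established minimax rates from sparse to dense designs. The second of these papers also describes related rates of Cai and Li for known eigenfunctions. These results for discrete measurements leave the constant undetermined.

We give the exact asymptotic minimax risk for both parameter functions of the quadratic model, under the assumptions outlined in §2·1. The measurement times are independent and uniform, and $N$ may tend to infinity arbitrarily slowly. The functional linear model is covered as a special case. Under additional smoothness and a condition on the basis, we also obtain the optimal rate for the intercept.

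Exact constants require a different estimator. A raw product of the response and two measurements carries the full variability of the response and of the curve, whereas an efficient estimator must remove the predictable part of both. We achieve this with two small groups of measurements from each curve. A second difficulty is that the covariance operator need not commute with the ellipsoid, so that coordinatewise shrinkage need not be optimal.

Several ingredients are borrowed. Omitting diagonal products to remove measurement error follows Yao et al. (2005). Repeated measurements are a classical source of instruments in errors-in-variables regression; see Hausman et al. (1991) for the polynomial case. The link condition and projection on a fixed basis are as in Cardot & Johannes (2010). The expression of a minimax risk as a supremum over prior covariances appears in Pilz (1986) and Pathak et al. (2024).

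## 2. FUNCTIONAL QUADRATIC REGRESSION AND ITS INFORMATION BOUND

### 2·1. *Model and measurements*

Let $X$ be a process on $[0,1]$ with mean $\mu$, covariance operator $G$, eigenpairs $(\lambda_k,\phi_k)$ and scores $\xi_k=\langle X^c,\phi_k\rangle$, where $X^c=X-\mu$. The model is
$$
Y=\alpha+\int\beta(t)X^c(t)\,dt+\iint\gamma(s,t)X^c(s)X^c(t)\,ds\,dt+e, \tag{1}
$$
with $\gamma$ symmetric. For $n$ independent subjects we observe $Y_i$ and the pairs $(T_{ij},U_{ij})$, where
$$
U_{ij}=X_i(T_{ij})+\varepsilon_{ij}\qquad(j=1,\ldots,N). \tag{2}
$$
The times are uniform on $[0,1]$. The errors $\varepsilon_{ij}$ and $e_i$ are copies of centred variables with variances $\sigma^2$ and $\sigma_e^2$. Curves, times and errors are mutually independent.

Fix a uniformly bounded orthonormal basis $(\psi_k)$ and identify functions and kernels with their coefficients. Let $P_m$ be the projection on the first $m$ basis functions. For an operator $H$, let $H_m$ be its leading $m\times m$ block. We write $\|\cdot\|$ for Euclidean, $L^2$ and Hilbert–Schmidt norms, and $\|\cdot\|_{\rm op}$ for the operator norm.

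The two parameter functions are treated together. Put $\theta_1=\beta$ and $\theta_2=\gamma$. Let $\mathcal H_1=L^2[0,1]$, let $\mathcal H_2$ be the space of symmetric square integrable kernels, and let $\mathcal H_p^m$ be the subspace in which all indices are at most $m$. We write $H^{\otimes1}f=Hf$ and $H^{\otimes2}F=HFH^T$. For given $b>1$ and $R>0$, the parameter sets are
$$
\Theta_1=\Big\{\beta:\sum_k k^{2b}\beta_k^2\le R^2\Big\},\qquad
\Theta_2=\Big\{\gamma:\sum_{k,l}(k^2+l^2)^b\gamma_{kl}^2\le R^2\Big\}. \tag{3}
$$
Each has the form $\{\theta:\|W\theta\|\le R\}$ for a diagonal operator $W$.

The covariance is unknown, subject to the link condition
$$
C_0^{-1}\|Df\|\le\|Gf\|\le C_0\|Df\|\quad(f\in L^2),\qquad D=\mathrm{diag}(k^{-a}),\quad a>1. \tag{4}
$$
This gives $\lambda_k\asymp k^{-a}$, but it does not determine the eigenfunctions or exclude multiple eigenvalues. For example, with the cosine basis and $a=2$, it holds for the inverse of any operator $f\mapsto-(uf')'+vf$ with smooth positive $u,v$ and Neumann boundary conditions. We further assume independent scores with vanishing third moments, and moments of all orders for scores and errors. The precise conditions are (A1)–(A3) in the Appendix.

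### 2·2. *The benchmark risk*

Put $\nu=(G,\sigma^2,\sigma_e^2)$ and $\tau=\sigma^2/N$, and define
$$
J=G^2(G+\tau I)^{-1},\qquad \mathcal I(H)=p\,n\,\sigma_e^{-2}H^{\otimes p}\qquad(p=1,2). \tag{5}
$$
The operator $J$ is the covariance of the best linear predictor of $X$ from a complete path observed in white noise of intensity $\tau$. In a Gaussian shift experiment with information $\mathcal I$, a Gaussian prior with covariance $\Pi$ has Bayes risk
$$
\Psi(\Pi,\mathcal I)=\mathrm{tr}\{\Pi^{1/2}(I+\Pi^{1/2}\mathcal I\Pi^{1/2})^{-1}\Pi^{1/2}\}. \tag{6}
$$
The benchmark is $V_p(\nu)=\sup_mV^m(J)$, where
$$
V^m(H)=\max\big[\Psi\{\Pi,\mathcal I(H)\}:\ \Pi\ge0\text{ on }\mathcal H_p^m,\ \mathrm{tr}(W\Pi W)\le R^2\big]. \tag{7}
$$
Explicit forms are given in §5. The effective numbers of components $K_1,K_2$, and the number $K_0$ used for the intercept, are the positive solutions of
$$
K_p^{2b+p+pa}(1+K_p^a/N)^p=n\quad(p=1,2),\qquad K_0^{2a+2b}(1+K_0^a/N)^2=n. \tag{8}
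$$

## 3. INFERENCE FROM DIVIDED MEASUREMENTS

### 3·1. *An instrumental variable fit*

Let $N\ge4$ and fix a tuning constant $\rho\ge10$. The first $\lceil n/\rho\rceil$ subjects form a pilot sample, and the other $n_1$ form the main sample. Divide $\{1,\ldots,N\}$ into groups $A,B,S$, with
$$
|S|=\lfloor N/\rho\rfloor,\qquad |B|=\max(2,|S|),\qquad |A|=N-|B|-|S|.
$$
We use two truncation levels $M\ge M'$. For $\gamma$ take $M=M'=\lceil\rho K_2\rceil$. For $\beta$ take $M=\lceil\rho K_1\rceil$ and $M'=\min(M,\lceil\log n\rceil)$. For $\alpha$ take $M=M'=\lceil K_0\rceil$.

Suppressing the subject index, we use group $S$ for a rough reconstruction of the curve,
$$
\tilde X(t)=\sum_{k\le|S|^{1/4}}\psi_k(t)\,\frac1{|S|}\sum_{j\in S}U_j\psi_k(T_j),
$$
with $\tilde X=0$ if $S$ is empty. With $\psi=(\psi_1,\ldots,\psi_M)^T$, put
$$
Z_j=\{U_j-\tilde X(T_j)\}\psi(T_j)+P_M\tilde X\qquad(j\in A\cup B). \tag{9}
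$$
Given $(X,\tilde X)$, these vectors are independent with mean $P_MX$. The reconstruction therefore acts as a control variate and introduces no bias.

Let $\mathcal G$ be the space of polynomials $g(x)=g^{(0)}+x^Tg^{(1)}+x^Tg^{(2)}x$ on $\mathbb R^M$ with $g^{(2)}\in\mathcal H_2^{M'}$. Write $g(X)$ for $g(P_MX)$. A conditionally unbiased estimate of $g(X)$ is
$$
g[A]=g^{(0)}+\frac1{|A|}\sum_{j\in A}Z_j^Tg^{(1)}+\frac1{|A|(|A|-1)}\sum_{j\ne l\in A}Z_j^Tg^{(2)}Z_l,
$$
and $g[B]$ is defined likewise. These expressions are unchanged if $x$ and all $Z_j$ are referred to a different origin. The fitted polynomial $\hat g\in\mathcal G$ solves the linear system
$$
\sum_{i\in{\rm main}}g[A]_i\,(Y_i-\hat g[B]_i)=0\qquad(g\in\mathcal G). \tag{10}
$$
We set $\hat g=0$ if there is no unique solution. Thus the small group $B$ supplies the regressors and the large group $A$ supplies the instruments.

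### 3·2. *Shrinkage*

Appendix A1 defines pilot estimates $\hat\mu,\hat G,\hat\sigma^2,\hat\sigma_e^2$ of $P_M\mu,G_M,\sigma^2,\sigma_e^2$. The unshrunken estimates of $\beta$ and $\gamma$ are $\bar\theta_1=\nabla\hat g(\hat\mu)$ and $\bar\theta_2=\hat g^{(2)}$. Define
$$
\hat\Gamma=\frac{\hat\sigma_e^2}{pn}\Big(\hat G^{-1}+\frac{\hat\sigma^2}N\hat G^{-2}\Big)^{\otimes p},\qquad
\mathcal R(L,\Gamma)=R^2\|(I-L)W^{-1}\|_{\rm op}^2+\mathrm{tr}(L\Gamma L^T). \tag{11}
$$
Here $\mathcal R(L,\Gamma)$ is the maximal risk over $\Theta_p\cap\mathcal H_p^M$ of the linear rule $L$ applied to an unbiased observation with covariance $\Gamma$.

Let $\hat L$ minimize the convex function $\mathcal R(L,\hat\Gamma)$ over operators on $\mathcal H_p^M$ with $\|L\|_{\rm op}\le\rho^{b/2}$. In case of ties take the minimizer of least Hilbert–Schmidt norm. The estimate $\hat\theta_p$ is the projection of $\hat L\bar\theta_p$ on the ball $\{\|\theta\|\le R\}$, and is zero if $\hat G$ is not positive definite. The estimate $\hat\alpha$ is $\hat g(\hat\mu)$ truncated to $[-R,R]$. These estimates use $a$, $b$ and $R$, but not $\nu$, $\mu$ or the score distributions.

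## 4. THEORETICAL PROPERTIES

Let $\mathcal F(\nu)$ be the set of models (1)–(2) that satisfy (A1)–(A3) with a given $\nu$. Suprema over $\nu$ extend over all values permitted by (A1). The minimax risk is
$$
R_p^*(\nu)=\inf_{\tilde\theta}\sup_{\mathcal F(\nu)}E\|\tilde\theta-\theta_p\|^2,
$$
where the infimum is over all estimators, including those that use $\nu$.

**THEOREM 1.** *Assume (1), (2) and (A1)–(A3), with $a>1$ and $b>1$, and let $p\in\{1,2\}$. There are constants $\rho_0$ and $C$ such that the following hold.*

(i) *As $\min(n,N)\to\infty$,*
$$
\sup_\nu\Big|\frac{R_p^*(\nu)}{V_p(\nu)}-1\Big|\to0. \tag{12}
$$
*The lower bound in (12) already holds when the predictor and errors are Gaussian and the other parameter function is zero.*

(ii) *For each fixed $\rho\ge\rho_0$,*
$$
\limsup_{\min(n,N)\to\infty}\ \sup_\nu\ \sup_{\mathcal F(\nu)}\frac{E\|\hat\theta_p-\theta_p\|^2}{V_p(\nu)}\le1+\frac C{(\log\rho)^{1/2}}. \tag{13}
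$$
*Hence $\hat\theta_p$ attains the exact constant if $\rho\to\infty$ sufficiently slowly.*

(iii) *For fixed $\rho\ge\rho_0$ and all large $n$, uniformly in $N\ge4$ and $\nu$, the quantities $V_p(\nu)$, $R_p^*(\nu)$ and the maximal risk of $\hat\theta_p$ are all of order*
$$
K_p^{-2b}\asymp n^{-2b/(2b+p+pa)}+(nN^p)^{-2b/(2b+p+2pa)}. \tag{14}
$$

No relation between $n$ and $N$ is required. If $N=\log\log n$, for instance, the number of relevant components is a power of $n$ and far exceeds $N$. Even so, the design enters the constant only through $\sigma^2/N$. The transition to the rate for complete curves occurs at $N\asymp n^{a/(2b+p+pa)}$, so it comes earlier for $\gamma$ than for $\beta$. For $p=1$ the exponents in (14) agree with those of Yan & Yao (2026b), whose decay index corresponds to $b+1/2$.

The intercept is the value of the regression function at the mean curve. In the linear model it equals $E(Y)$. In the quadratic model it equals $E(Y)-\mathrm{tr}(G\gamma)$, and the second term changes the rate.

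**THEOREM 2.** *Assume (1), (2) and (A1)–(A3), with $a>1$ and $b>2$, and fix $\rho\ge10$. For all large $n$ and all $N\ge4$,*
$$
\sup_\nu\sup_{\mathcal F(\nu)}E(\hat\alpha-\alpha)^2\le C\big\{n^{-1+1/(2a+2b)}+(nN^2)^{-(2a+2b-1)/(4a+2b)}\big\}, \tag{15}
$$
*where $C$ may depend on $\rho$. If the basis also satisfies (A4), as the cosine and trigonometric bases do, then the maximal risk of every estimator is at least a positive multiple of the right-hand side. This lower bound holds even when $X$ is known to be centred Gaussian with $G=D$.*

For comparison, take $\lambda_k=k^{-a}$ and a truncation error of order $K^{-b}$ in Theorem 1 of Yao & Müller (2010). Under their bandwidth conditions, the stochastic term in the bound for $\gamma$ is at least of order $K^{3a+3}n^{-1/4}$. The best resulting bound on the squared error is $n^{-b/(6a+2b+6)}$. Already for $N=4$, (14) gives $n^{-b/(2a+b+1)}$, with an exponent more than twice as large.

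The two sets of assumptions are not nested. We dispense with eigenvalue spacings and Gaussian kurtosis, but require (4), independent scores, all moments and uniform random times. We do not determine the exact constant for bounded $N$ or for the intercept, and we do not treat fixed grids.

## 5. EXPLICIT CONSTANTS AND APPLICATION TO DESIGN

When the eigenfunctions coincide with the basis, (7) reduces to a one-dimensional minimization. Put
$$
c(t)=\frac{2b^2}{t(t+b)(t+2b)},\qquad c_{ij}=\mathrm{Beta}\Big(\frac{ia+1}2,\frac{ja+1}2\Big)\,c(ia+ja+2).
$$

**COROLLARY 1.** *In the setting of Theorem 1, fix $\nu$ with $G\psi_k=\lambda_k\psi_k$ and $k^a\lambda_k\to\lambda$. Write $u=\sigma^2x^a/(\lambda N)$. As $\min(n,N)\to\infty$,*
$$
R_1^*(\nu)\sim\min_{x>0}\Big[R^2x^{-2b}+\frac{\sigma_e^2x^{a+1}}{\lambda n}\{c(a+1)+c(2a+1)u\}\Big],
$$
$$
R_2^*(\nu)\sim\min_{x>0}\Big[R^2x^{-2b}+\frac{\sigma_e^2x^{2a+2}}{8\lambda^2n}(c_{11}+2c_{12}u+c_{22}u^2)\Big]. \tag{16}
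$$

In particular, if $N\to\infty$ and $N=o(n^{a/(2a+2b+2)})$, the term in $u^2$ dominates and
$$
R_2^*(\nu)\sim\frac{2a+b+1}{2a+1}\,R^2\Big\{\frac{(2a+1)c_{22}\,\sigma_e^2\sigma^4}{8bR^2\lambda^4\,nN^2}\Big\}^{b/(2a+b+1)}.
$$

Formula (16) also shows how to divide a fixed total $\mathcal N=nN$ of measurements among subjects. Since $1/n=\sigma^2x^a/(\lambda u\mathcal N)$, for given $x$ its variance term is proportional to $c_{11}/u+2c_{12}+c_{22}u$. The right-hand side of (16) is therefore smallest at
$$
N=\frac{\sigma^2}\lambda\Big(\frac{c_{22}}{c_{11}}\Big)^{1/2}\Big[\frac{8bR^2\lambda^3\mathcal N}{(3a+2)\sigma_e^2\sigma^2\{c_{12}+(c_{11}c_{22})^{1/2}\}}\Big]^{a/(3a+2b+2)}.
$$
This design lies inside the transition region, where all three variance terms contribute.

## APPENDIX

### A1. Pilot estimation procedures

All averages here are over the pilot sample. Let $\hat\mu$ be the average of $|A|^{-1}\sum_{j\in A}Z_j$. Let $\hat G$, $\hat\sigma^2$ and $\hat\sigma_e^2$ be the respective averages of
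$$
\frac{\sum_{j\ne l\in A}(Z_j-\hat\mu)(Z_l-\hat\mu)^T}{|A|(|A|-1)},\qquad\frac1{|A|}\sum_{j\in A}\{U_j-\tilde X(T_j)\}^2,\qquad(Y-\check g[B])^2,
$$
where $\check g$ is defined as in (10) from the pilot sample.

### A2. Technical assumptions and proofs

Write $\|Z\|_q=(E\|Z\|^q)^{1/q}$. Fix $C_0\ge1$ and, for each $q\ge2$, a constant $C_q$ no smaller than the $L^q$ norm of a standard normal variable.

(A1) The basis satisfies $\sup_{k,t}|\psi_k(t)|\le C_0$, and (4) holds. Moreover $\sum_kk^a\mu_k^2\le C_0$ and $\sigma^2,\sigma_e^2\in[C_0^{-1},C_0]$.

(A2) For some eigenbasis of $G$ the scores are independent, with $E\xi_k^3=0$ and $E\xi_k^4\ge(1+C_0^{-1})\lambda_k^2$. For every $q\ge2$, the variables $\xi_k/\lambda_k^{1/2}$, $\varepsilon/\sigma$ and $e/\sigma_e$ have $L^q$ norm at most $C_q$.

(A3) The parameters satisfy $|\alpha|\le R$, $\beta\in\Theta_1$ and $\gamma\in\Theta_2$.

The last condition is used only for the lower bound in Theorem 2.

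(A4) For all finite sequences $(x_k)$, $\|\sum_kx_k(\psi_k^2-1)\|^2\le C_0\sum_kx_k^2$.

Throughout, $n$ is large, $K$ is the relevant solution of (8), and $s=1+K^a/N$. Then $K$ exceeds a fixed positive power of $n$, and $s\le2K^a$. Constants $c,C$, and those implied by $\asymp$, do not depend on $n,N,\rho$ or the particular model. Constants implied by $\lesssim$ may also depend on $\rho$. The symbol $\eta$ denotes a deterministic quantity, changing from line to line, such that $\eta\lesssim1$ and $\eta\to0$ as $\min(n,N)\to\infty$ for fixed $\rho$. Operator inequalities refer to quadratic forms.

We use three standard inequalities.

* By the Marcinkiewicz–Zygmund inequality, the mean of $m$ independent copies of a centred Hilbert-valued variable $Z$ has $L^q$ norm at most $Cm^{-1/2}\|Z\|_q$, for $q\ge2$.
* For independent standardized $z_k$ with uniformly bounded moments of each order, $\|f^Tz\|_q\le C\|f\|$ and $\|z^TFz-Ez^TFz\|_q\le C\|F\|$ (Whittle, 1960).
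* Consider a smooth parametric model with information matrix $i(z)$, and a continuously differentiable, compactly supported prior density with information matrix $i_0$. Every estimator satisfies $E(\tilde z-z)(\tilde z-z)^T\ge\{i_0+Ei(z)\}^{-1}$ (van Trees, 1968; Gill & Levit, 1995).

From (6), $\Psi$ decreases in $\mathcal I$. For $0<t\le1$, both $\Psi(t\Pi,\mathcal I)$ and $\Psi(\Pi,\mathcal I/t)$ are at least $t\Psi(\Pi,\mathcal I)$.

Condition (4) states that $G^2\asymp D^2$, and operator monotonicity of the square root gives $G\asymp D$. If $H\asymp H^0$ for a diagonal $H^0$ with positive nonincreasing entries, then
$$
Q=H_m^{-1}P_mH\quad\text{satisfies}\quad QP_m=P_m,\qquad\|Q\|_{\rm op}\le C. \tag{17}
$$
Indeed, $\|Q(I-P_m)\|_{\rm op}\le\|H_m^{-1/2}\|_{\rm op}\|H^{1/2}(I-P_m)\|_{\rm op}\le C$.

**LEMMA 1.** *Let $J^0=D^2(D+\tau I)^{-1}$ and $J^{[M]}=G_M^2(G_M+\tau I)^{-1}$. Under (A1), $J\asymp J^0$ and $J^{[M]}\asymp J^0_M$. Moreover, for $m\le M$,*
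$$
(J^{[M]})_m\ge\{1-C(m/M)^{2a}\}J_m .
$$

*Proof of Lemma 1.* The first claim follows from
$$
\langle f,Jf\rangle=\inf_{f_1+f_2=f}\{\langle f_1,Gf_1\rangle+\tau^{-1}\|Gf_2\|^2\}.
$$
For $f\in\mathcal H_1^M$ we have $\|(I-P_M)Gf\|\le CM^{-a}\|f\|\le C\|G_Mf\|$. Hence $\|G_Mf\|\asymp\|Df\|$, and the same formula gives the second claim.

Now let $f\in\mathcal H_1^m$. The maximum of $2\langle h,Gf\rangle-\langle h,(G+\tau I)h\rangle$ over all $h$ is $\langle f,Jf\rangle$, attained at $h_0=G(G+\tau I)^{-1}f$. Its maximum over $\mathcal H_1^M$ is $\langle f,J^{[M]}f\rangle$. Since $(G+\tau I)^2\ge c(D+\tau I)^2$,
$$
\|(G+\tau I)^{-1}f\|\le C\|f\|/(m^{-a}+\tau). \tag{18}
$$
Taking $h=P_Mh_0$ shows that the two maxima differ by at most
$$
C(M^{-a}+\tau)\|(I-P_M)h_0\|^2\le CM^{-2a}\|f\|^2/(m^{-a}+\tau).
$$
The last claim follows because $\langle f,Jf\rangle\ge cm^{-2a}\|f\|^2/(m^{-a}+\tau)$. □

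**LEMMA 2.** *Under (A1), $V_p\asymp K^{-2b}$. Let $\rho\ge\rho_0$, $m=\lfloor\rho^{1/4}K\rfloor$, $M=\lceil\rho K\rceil$ and $\Gamma=\mathcal I(J^{[M]})^{-1}$. Then*
$$
V_p\le V^m(J)+C(\log\rho)^{-1/2}K^{-2b}, \tag{19}
$$
$$
\min_{\|L\|_{\rm op}\le\rho^{b/2}}\mathcal R(L,\Gamma)\le\{1+C(\log\rho)^{-1/2}\}V_p. \tag{20}
$$

*Proof of Lemma 2.* Consider any $M\ge\rho K$ and any $H\asymp J_M^0$, and put $\Gamma_H=\mathcal I(H)^{-1}$. With $\Pi$ ranging over the compact convex set in (7), the minimax theorem gives
$$
\begin{aligned}
\min_L\mathcal R(L,\Gamma_H)&=\max_\Pi\min_L\mathrm{tr}\{(I-L)\Pi(I-L)^T+L\Gamma_HL^T\}\\
&=\max_\Pi\mathrm{tr}\{\Gamma_H-\Gamma_H(\Pi+\Gamma_H)^{-1}\Gamma_H\}=V^M(H).
\end{aligned} \tag{21}
$$
The last matrix in braces is the posterior covariance appearing in (6).

Let $m_j=2^j\lceil K\rceil$ for $j=0,\ldots,\ell$, where $\ell$ is the largest index with $m_\ell\le m$. Thus $\ell\ge c\log\rho$. Put $\mathcal Q_j=(H_{m_j}^{-1}P_{m_j}H)^{\otimes p}$ and $\mathcal P_j=P_{m_j}^{\otimes p}$. By (17), $\mathcal Q_j$ is bounded and $\mathcal Q_j\mathcal P_j=\mathcal P_j$. Also $\mathcal Q_j\Gamma_H\mathcal Q_j^T=\mathcal I(H_{m_j})^{-1}$. Taking $L=\mathcal Q_0$ in (21) yields
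$$
V^M(H)\le CK^{-2b}+CK^p(K^as)^p/n\le CK^{-2b}.
$$
Conversely, take $\Pi=cK^{-2b-p}I$ on the coordinates with all indices in $(K,2K]$. On these coordinates $\mathcal I(J)\le CK^{2b+p}I$, so $V_p\ge cK^{-2b}$. This proves the first claim.

The error caused by a single truncation need not be negligible after shrinkage, so we average over truncation levels. Let $L_j$ be optimal in (21) on $\mathcal H_p^{m_j}$. Its risk is $V^{m_j}(H)\le V^m(H)\le CK^{-2b}$. The bias term in (11) then shows that $\|L_j\|_{\rm op}\le C(m_j/K)^b$. Put $L=\ell^{-1}\sum_{j=1}^\ell L_j\mathcal Q_j$, so that $\|L\|_{\rm op}\le C\rho^{b/4}\le\rho^{b/2}$.

For $\theta\in\Theta_p\cap\mathcal H_p^M$ and centred noise $z$ with covariance $\Gamma_H$,
$$
L_j\mathcal Q_j(\theta+z)-\theta=\{L_j(\mathcal P_j\theta+\mathcal Q_jz)-\mathcal P_j\theta\}+(L_j\mathcal Q_j-I)(\theta-\mathcal P_j\theta).
$$
The first term has mean square at most $V^m(H)$. The second has norm at most $CK^{-b}m_j^b\|\theta-\mathcal P_j\theta\|$. Summing a geometric series for each coordinate gives
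$$
\sum_jm_j^{2b}\|\theta-\mathcal P_j\theta\|^2\le C\|W\theta\|^2 .
$$
The triangle and Cauchy–Schwarz inequalities therefore yield
$$
\mathcal R(L,\Gamma_H)^{1/2}\le V^m(H)^{1/2}+C\ell^{-1/2}K^{-b}.
$$
Taking $H=J_M$ and letting $M\to\infty$ proves (19). For (20) take $H=J^{[M]}$, and note that Lemma 1 gives $V^m(J^{[M]})\le(1-C\rho^{-3a/2})^{-p}V_p$. □

Let $g_0(X)=Y-e$. Write its mean square projection on $\{g(X):g\in\mathcal G\}$ as
$$
g^*(X)=\alpha^*+\langle\beta^*,X^c\rangle+\langle X^c,\gamma^*X^c\rangle,
$$
and put $\theta_1^*=\beta^*$ and $\theta_2^*=\gamma^*$.

**LEMMA 3.** *Under (A1)–(A3),*
$$
\|\beta^*-\beta\|\le CM^{-b},\qquad\|\gamma^*-\gamma\|\le C(M')^{-b},\qquad|\alpha^*-\alpha|\le C(M')^{1/2-a-b}.
$$

*Proof of Lemma 3.* By (A2), linear and quadratic forms in $X^c$ are uncorrelated. Hence $\beta^*=G_M^{-1}P_MG\beta$, and (17) gives the first bound.

With $\kappa_k=E\xi_k^4/\lambda_k^2-3$, the covariance of the quadratic forms with kernels $F$ and $F'$ is
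$$
\mathcal V(F,F')=2\,\mathrm{tr}(FGF'G)+\sum_k\kappa_k\lambda_k^2\langle\phi_k,F\phi_k\rangle\langle\phi_k,F'\phi_k\rangle. \tag{22}
$$
Since $-2+c\le\kappa_k\le C$, we have $\mathcal V(F,F)\asymp\|G^{1/2}FG^{1/2}\|^2$.

Put $m=M'$, $Q=G_m^{-1}P_mG$ and $G^\perp=G(I-Q)=G-Q^TGQ$. Then $0\le G^\perp\le G$ and $G^\perp P_m=0$, whence $G^\perp\le CD(I-P_m)$. Let $\gamma'=\gamma-P_m\gamma P_m$, which has norm at most $Rm^{-b}$, and define
$$
\Delta=\gamma-Q\gamma Q^T=(I-Q)\gamma'+Q\gamma'(I-Q)^T,\qquad\delta=\gamma^*-Q\gamma Q^T .
$$
By (17), $\|\Delta\|\le Cm^{-b}$.

The normal equations give $\mathcal V(\delta,\delta)=\mathcal V(\Delta,\delta)$. The trace term in $\mathcal V(\Delta,\delta)$ vanishes because $P_mG\Delta GP_m=0$. The numbers $\lambda_k\langle\phi_k,\Delta\phi_k\rangle$ are the diagonal entries, in the eigenbasis, of $G^\perp\gamma'+Q\gamma'G^\perp$. This operator has Hilbert–Schmidt norm at most $Cm^{-a-b}$. The Cauchy–Schwarz inequality in (22) now gives $\|G^{1/2}\delta G^{1/2}\|\le Cm^{-a-b}$. As $\delta\in\mathcal H_2^m$, it follows that $\|\delta\|\le Cm^{-b}$, which proves the second bound.

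Finally, $\alpha^*-\alpha=\mathrm{tr}(G^\perp\gamma')-\mathrm{tr}(G\delta)$. Its absolute value is at most $\|G^\perp\|\|\gamma'\|+m^{1/2}\|G^{1/2}\delta G^{1/2}\|\le Cm^{1/2-a-b}$. □

**LEMMA 4.** *Assume the conditions of Theorem 1 and let $\Gamma$ be as in Lemma 2. There are events $\Omega_0$ and $\Omega_1$, determined by the pilot and main samples respectively and each of probability $1-O(n^{-2})$, with the following properties.*

(a) *On $\Omega_0$, $\hat G$ is positive definite and $\|\hat\Gamma-\Gamma\|_{\rm op}\le\eta K^{-2b-p}$.*

(b) *There is a centred random element $\Xi$ of $\mathcal H_p^M$, independent of the pilot sample, such that*
$$
E(1_{\Omega_1}\|\bar\theta_p-\theta_p^*-\Xi\|^2)\le\eta K^{-2b},\qquad\mathrm{cov}(\Xi)\le t_\rho\Gamma+\Gamma' .
$$
*Here $\Gamma'\ge0$ and $\mathrm{tr}\,\Gamma'\le\eta K^{-2b}$. Also $1\le t_\rho\le C$, and $t_\rho\le1+C/\rho$ when $n,N\ge\rho$.*

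*Proof of Lemma 4. Step 1: moments.* Conditions (A1) and (A2) give $\|X(t)-P_dX(t)\|_q\le C(1+d)^{(1-a)/2}$ for $d\ge0$ and almost all $t$. If $S$ is nonempty and $d=\lfloor|S|^{1/4}\rfloor$, then $\|\tilde X(t)-P_dX(t)\|_q\le Cd|S|^{-1/2}$. Hence $\|X(t)-\tilde X(t)\|_q\le\eta$.

Write $Z_j=P_MX+\omega_j^\circ+\omega_j'$, where
$$
\omega_j^\circ=\varepsilon_j\psi(T_j),\qquad\omega_j'=(X-\tilde X)(T_j)\psi(T_j)-P_M(X-\tilde X).
$$
Both terms are centred given $(X,\tilde X)$. Their coordinates have $L^q$ norms at most $C$ and $\eta$, respectively.

Put $x_m=G_m^{-1/2}P_mX^c$ and represent $g\in\mathcal G$ as $g(X)=\langle\vartheta,\Phi\rangle$, with
$$
\Phi=(1,\ x_M,\ x_{M'}x_{M'}^T-I).
$$
Superscripts $(0),(1),(2)$ denote the three blocks. Let $\Phi_A=\Phi[A]$ and $\Phi_B=\Phi[B]$, and let $\Phi_A^\circ$ be $\Phi_A$ computed without the terms $\omega_j'$. With $\Lambda=(Ks)^{p/2}$, we claim that
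$$
\|\Phi_A\|_q+\|\Phi_B\|_q\lesssim\Lambda,\qquad\|\Phi_A-\Phi_A^\circ\|_q\le\eta\Lambda. \tag{23}
$$
To see this, let $z_j=G_M^{-1/2}(Z_j-P_M\mu)$. Then $\|z_j\|_q\lesssim K^{(a+1)/2}$ and $\|x_M\|_q\lesssim K^{1/2}$. Each of the groups $A,B$ has size $k\gtrsim N$. Conditional use of the Marcinkiewicz–Zygmund inequality shows that its mean satisfies $\|\bar z\|_q\lesssim(Ks)^{1/2}$. Therefore
$$
\frac1{k(k-1)}\sum_{j\ne l}z_jz_l^T=\frac k{k-1}\bar z\bar z^T-\frac1{k(k-1)}\sum_jz_jz_j^T \tag{24}
$$
has $L^q$ norm $\lesssim Ks$. When $p=1$, the quadratic block has only $M'$ rows, and its norm is bounded by a power of $\log n$. Every term of $\Phi_A-\Phi_A^\circ$ contains a factor $\omega'_j$ or its group mean, which supplies the factor $\eta$. This proves (23).

Let $r=g_0(X)-g^*[B]$. Lemma 3 gives $\|g_0(X)-g^*(X)\|_q\le C(M')^{-b}$. Since $b>1$,
$$
\sum_{k,l}|\gamma_{kl}^*|\le\sum_{k,l}|\gamma_{kl}|+M'\|\gamma^*-\gamma\|\le C,
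$$
and similarly $\sum_k|\beta_k^*|\le C$. Applying (24) coordinatewise to $Z_j-P_M\mu$ gives $\|g^*[B]-g^*(X)\|_q\lesssim|B|^{-1/2}$. Thus $\|r\|_q\le\eta$.

*Step 2: the linear system.* Conditional independence of the two groups and (22) give
$$
\mathcal M=E(\Phi_A\Phi_B^T)=E(\Phi\Phi^T)=\mathrm{diag}(1,I,2I+\mathcal K)\asymp I .
$$
Here $\langle F,\mathcal KF\rangle=\sum_k\kappa_k\langle y_k,Fy_k\rangle^2$, with $y_k=\lambda_k^{1/2}G_{M'}^{-1/2}P_{M'}\phi_k$ and $\sum_ky_ky_k^T=I$. Let $\mathcal K_+$ be the same operator with $|\kappa_k|$ in place of $\kappa_k$. Then
$$
\pm\mathcal K\le\mathcal K_+\le CI,\qquad\mathrm{tr}\,\mathcal K_+\le CM',\qquad\|\mathcal K\|^2\le CM'. \tag{25}
$$

Let $\hat{\mathcal M}$, $\zeta$ and $\zeta^\circ$ be the main-sample averages of $\Phi_A\Phi_B^T$, $\Phi_A(e+r)$ and $\Phi_A^\circ e$. The definition of $g^*$ gives $E\zeta=0$. When $\hat{\mathcal M}$ is invertible, (10) reads
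$$
\hat\vartheta-\vartheta^*=\hat{\mathcal M}^{-1}\zeta .
$$
By (23), both $\hat{\mathcal M}-\mathcal M$ and $\Lambda\zeta$ have $L^q$ norms $\lesssim\Lambda^2n^{-1/2}$. By (8), $\Lambda^4/n\le CK^{p-2b}$, which is at most a negative power of $n$. Markov's inequality with large $q$ shows that, for some $c>0$,
$$
\Omega_1=\{\|\hat{\mathcal M}-\mathcal M\|+\Lambda\|\zeta\|\le n^{-c}\} \tag{26}
$$
has probability $1-O(n^{-2})$. Step 1 also gives $E\|\zeta\|^2\lesssim\Lambda^2/n$ and $E\|\zeta-\zeta^\circ\|^2\le\eta\Lambda^2/n$. Consequently
$$
E(1_{\Omega_1}\|\hat\vartheta-\vartheta^*-\mathcal M^{-1}\zeta^\circ\|^2)\le\eta\Lambda^2/n. \tag{27}
$$

*Step 3: the leading term.* The $\omega_j^\circ$ are independent of $X$ and have covariance $\sigma^2I$. The terms of degrees zero, one and two in these vectors are mutually uncorrelated. Put $\Sigma=\sigma^2G_M^{-1}/(|A|-1)$. Then $\mathrm{cov}(\Phi_A^{\circ(1)})\le I+\Sigma$ and, when $p=2$,
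$$
\begin{aligned}
\mathrm{var}\langle F,\Phi_A^{\circ(2)}\rangle&\le2\|F\|^2+\langle F,\mathcal KF\rangle+4\,\mathrm{tr}(F\Sigma F)+2\,\mathrm{tr}(F\Sigma F\Sigma)\\
&=\langle F,\{2(I+\Sigma)^{\otimes2}+\mathcal K\}F\rangle\lesssim s^2\|F\|^2 .
\end{aligned} \tag{28}
$$
By (25) and (28), replacing $(2I+\mathcal K)^{-1}\zeta^{\circ(2)}$ by $\zeta^{\circ(2)}/2$ incurs a mean square error $\lesssim Ks^2/n\le\eta\Lambda^2/n$ when $p=2$.

Define $\Xi=p^{-1}(G_M^{-1/2})^{\otimes p}\zeta^{\circ(p)}$. The map $(G_M^{-1/2})^{\otimes p}$ converts block $p$ to the original coefficients and has squared operator norm $\lesssim K^{pa}$. Also $K^{pa}\Lambda^2/n=K^{-2b}$. Thus (27) gives the first assertion of (b) for $p=2$, and for $p=1$ with the gradient evaluated at $P_M\mu$.

For $p=1$, evaluation at $\hat\mu$ adds $2\hat g^{(2)}P_{M'}(\hat\mu-\mu)$. On $\Omega_1$ we have $\|\hat g^{(2)}\|\lesssim1+(M')^a\|\zeta\|\lesssim1$. The added term therefore has mean square $\lesssim M'/n\le\eta K^{-2b}$ on that event.

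The covariance assertion follows from the bounds on $\mathrm{cov}(\Phi_A^{\circ(p)})$, with $t_\rho=(n/n_1)\{N/(|A|-1)\}^p$. The operator $\Gamma'$ is zero for $p=1$. For $p=2$ it is the contribution of $\mathcal K_+$, whose trace is $\lesssim K^{2a+1}/n\le K^{-2b-1}$.

*Step 4: the pilot estimates.* By (24), $\|G_M^{-1/2}\hat GG_M^{-1/2}-I\|_q\lesssim Ks\,n^{-1/2}\le\Lambda^2n^{-1/2}$. Hence, with probability $1-O(n^{-2})$, $\hat G$ is positive definite and $\|\hat G^{-1}-G_M^{-1}\|_{\rm op}\lesssim n^{-c}K^a$.

The estimate $\hat\sigma^2$ averages independent variables with bounded moments and mean $\sigma^2+E\|X-\tilde X\|^2$. The estimate $\hat\sigma_e$ differs from the pilot root mean square of $e+r$ by at most $\|\check\vartheta-\vartheta^*\|$ times the pilot root mean square of $\|\Phi_B\|$. By (23) and the pilot version of (26), this product is $\lesssim n^{-c}$ with probability $1-O(n^{-2})$. With such probability, therefore, both variance estimates are within $\eta$ of their targets. Substitution in (11) gives $\|\hat\Gamma-\Gamma\|_{\rm op}\le\eta(K^as)^p/n=\eta K^{-2b-p}$. □

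For the lower bounds let $X$ and both errors be centred Gaussian, and let $Y=g_\theta(X)+e$. Here $g_\theta(X)=\langle\theta,X\rangle$ for $p=1$, and $g_\theta(X)=\langle X,\theta X\rangle-\mathrm{tr}(G\theta)$ for $p=2$. Let $i_\theta(h)$ be the Fisher information in direction $h$ from the observed data of one subject. Define $w_t\in L^2$ by
$$
\langle w_t,f\rangle=\sigma^{-1}\{\tau G(G+\tau I)^{-1}f\}(t).
$$

**LEMMA 5.** *In this Gaussian model, under (A1),*
$$
i_\theta(h)^{1/2}\le\sigma_e^{-1}\{p\langle h,J^{\otimes p}h\rangle+\mathcal E(h)\}^{1/2}+C\|g_\theta(X)\|_2\|g_h(X)\|_2 ,
$$
*where $\mathcal E=0$ for $p=1$ and $\mathcal E(h)=2N\int\langle w_t,hw_t\rangle^2dt$ for $p=2$.*

*Proof of Lemma 5.* By scaling take $\sigma_e=1$. Let $O$ denote the times and measurements of the subject, and let $\varphi$ be the standard normal density. The density of $Y$ given $O$ is $E[\varphi\{y-g_\theta(X)\}\mid O]$, so the score is $E\{e\,g_h(X)\mid Y,O\}$. Write $g_h(X)=\bar g+g'$, where $\bar g=E\{g_h(X)\mid O\}$. The contribution of $\bar g$ to the score has $L^2$ norm at most $\|\bar g\|_2$.

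For the contribution of $g'$ we use
$$
\int\frac{\{\varphi'(y-x)-\varphi'(y-x')\}^2}{\varphi(y-x)+\varphi(y-x')}\,dy\le C(x-x')^2 .
$$
This follows from the mean value theorem when $|x-x'|\le1$, and otherwise from the fact that the integral is at most 4. Let $X'$ be a conditionally independent copy of $X$ given $O$. Since $E(g'\mid O)=0$, any bounded $f=f(Y,O)$ satisfies
$$
E(feg')=-E\Big(g'\int f(y,O)\big[\varphi'\{y-g_\theta(X)\}-\varphi'\{y-g_\theta(X')\}\big]dy\Big).
$$
By the Cauchy–Schwarz inequality, its absolute value is at most $C\|f\|_2\|g'\|_4\|g_\theta(X)\|_4$. As $\|g'\|_4\le2\|g_h(X)\|_4$, Whittle's inequalities give
$$
\|E(eg'\mid Y,O)\|_2\le C\|g_\theta(X)\|_2\|g_h(X)\|_2 .
$$

It remains to bound $E\bar g^2$. Put $\chi_t=\sum_k\psi_k(t)G^{1/2}\psi_k$, which converges in $L^2$ because $G\le CD$. Let $\mathcal B=I+\sigma^{-2}\sum_j\chi_{T_j}\chi_{T_j}^T$, whose mean is $\mathcal B_0=I+G/\tau$. Given the times, $E(X\mid O)$ is centred Gaussian with covariance $J_T=G^{1/2}(I-\mathcal B^{-1})G^{1/2}$. The inequality
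$$
\mathcal B^{-1}\ge\mathcal B_0^{-1}-\mathcal B_0^{-1}(\mathcal B-\mathcal B_0)\mathcal B_0^{-1}, \tag{29}
$$
valid for any two positive invertible operators, yields
$$
0\le J_T\le J_T^+=J+\sum_j\{w_{T_j}w_{T_j}^T-E(w_{T_j}w_{T_j}^T)\}.
$$
For $p=1$, $E\bar g^2=E\langle h,J_Th\rangle\le\langle h,Jh\rangle$. For $p=2$, independence of the times gives
$$
E\bar g^2=2E\,\mathrm{tr}(hJ_ThJ_T)\le2E\,\mathrm{tr}(hJ_T^+hJ_T^+)\le2\,\mathrm{tr}(hJhJ)+\mathcal E(h).\qquad\square
$$

*Proof of Theorem 1. Upper bounds.* Write $\theta=\theta_p$ and $\theta'=P_M^{\otimes p}\theta$. Then
$$
\hat L\bar\theta_p-\theta=\{\hat L(\theta'+\Xi)-\theta'\}+\{\hat L(\theta_p^*-\theta')+\theta'-\theta\}+\hat L(\bar\theta_p-\theta_p^*-\Xi).
$$
By Lemma 3, the second term has norm at most $C\rho^{-b/2}K^{-b}$. By Lemma 4(b), the third has mean square at most $\eta K^{-2b}$ on $\Omega_0\cap\Omega_1$. Given the pilot sample, the first has mean square at most $t_\rho\mathcal R(\hat L,\Gamma)+\eta K^{-2b}$.

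On $\Omega_0$, Lemma 4(a) gives $|\mathcal R(L,\hat\Gamma)-\mathcal R(L,\Gamma)|\le\eta K^{-2b}$ uniformly over $\|L\|_{\rm op}\le\rho^{b/2}$. Thus $\mathcal R(\hat L,\Gamma)$ exceeds the minimum in (20) by at most $\eta K^{-2b}$.

The final projection does not increase the loss, and it bounds the loss by $4R^2$. The complement of $\Omega_0\cap\Omega_1$ therefore contributes $O(n^{-2})=o(K^{-2b})$. Altogether
$$
E\|\hat\theta_p-\theta_p\|^2\le\{1+C(\log\rho)^{-1/2}+\eta\}V_p .
$$
This proves (ii) and the upper bounds in (i) and (iii).

*Lower bounds.* Fix $\rho\ge\rho_0$ and $\epsilon\in(0,1/4)$. Implied constants may now depend on both. Let $m=\lfloor\rho^{1/4}K\rfloor$, $\mathcal I=\mathcal I(J_m)$, and let $\Pi$ attain $V^m(J)$. Lemma 1 gives $\|\mathcal I^{-1}\|_{\rm op}\le C(\rho)K^{-2b-p}$.

By the form of the posterior covariance in (21), a change of rank $k$ in $\Pi$ changes that covariance by an operator of rank at most $k$. Both covariances lie between $0$ and $\mathcal I^{-1}$, so $\Psi$ changes by at most $k\|\mathcal I^{-1}\|_{\rm op}$.

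We make two such changes. First, set to zero the rows and columns of $\Pi$ for coordinates having an index at most $\epsilon K$. This change has rank at most $2\epsilon Km^{p-1}$. Second, remove from the resulting $W\Pi W$ the eigencomponents with eigenvalues above $R^2K^{-1/2}$, of which there are at most $K^{1/2}$. We obtain a covariance $\Pi'$ supported on the band of coordinates with all indices in $(\epsilon K,m]$, such that
$$
\Psi(\Pi',\mathcal I)\ge V^m(J)-C(\rho)(\epsilon+K^{-1/2})K^{-2b}. \tag{30}
$$
Moreover $W\Pi'W=\sum_j\pi_jv_jv_j^T$, with orthonormal $v_j$, $0<\pi_j\le R^2K^{-1/2}$ and $\sum_j\pi_j\le R^2$.

Let the $z_j$ be independent, with a common smooth compactly supported density having $Ez_j^2\le1$ and Fisher information at most $1+\epsilon$. A smooth truncation of the standard normal density has these properties. Take the prior
$$
\theta=(1-\epsilon)^{1/2}\sum_j\pi_j^{1/2}z_jW^{-1}v_j .
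$$
Then $\|\theta\|\lesssim K^{-b}$ surely, so the intercept of the Gaussian model satisfies (A3) for large $n$. Chebyshev's inequality gives $\mathrm{pr}(\theta\notin\Theta_p)\lesssim\sum_j\pi_j^2\lesssim K^{-1/2}$. Any estimator may be projected on a ball of radius $\lesssim K^{-b}$ that contains the support of the prior. Hence $R_p^*$ is at least the Bayes risk minus $o(K^{-2b})$.

For $h$ in the band and $\theta$ in the support of the prior,
$$
\|g_\theta(X)\|_2^2\|g_h(X)\|_2^2\lesssim K^{-2pa-2b}\|h\|^2,\qquad\langle h,J^{\otimes p}h\rangle\gtrsim K^{-2pa}\|h\|^2 .
$$
By Lemma 5, the information in the sample is at most $\{1+o(1)\}(\mathcal I+\mathcal E')$ on the band. Here $\mathcal E'$ is the operator of the form $n\sigma_e^{-2}\mathcal E$ restricted to the band. The van Trees inequality for $(z_j)$, followed by (29), bounds the Bayes risk below by
$$
\{1-2\epsilon-o(1)\}\{\Psi(\Pi',\mathcal I)-\|\mathcal I^{-1}\|_{\rm op}^2\,\mathrm{tr}\,\mathcal E'\}. \tag{31}
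$$

For $p=2$, the term $\mathcal E'$ arises from squares of individual measurements. It need not be small relative to $\mathcal I$ in operator norm, but (31) requires only its trace. Let $f$ be a unit vector with indices in $(\epsilon K,m]$, and put $f_1=\tau G(G+\tau I)^{-1}f$. Then
$$
\|f_1\|^2\le\tau\langle f,Jf\rangle\lesssim\tau/(K^as).
$$
By (4), $D^{-1}G$ is bounded, so (18) also gives $K^{-2a}\|D^{-1}f_1\|^2\lesssim\tau/(K^as)$. Splitting the basis expansion of $f_1$ at $K$ yields
$$
\sup_tf_1(t)^2\le CK\|f_1\|^2+CK^{1-2a}\|D^{-1}f_1\|^2\lesssim K/(NK^as).
$$
Thus the projection of $w_t$ on these indices has squared norm $\lesssim K/(NK^as)$, and
$$
\mathrm{tr}\,\mathcal E'\lesssim nN\{K/(NK^as)\}^2=K^{2b+4}/N .
$$
The term subtracted in (31) is therefore $\lesssim K^{-2b}/N$.

Combine (19), (30) and (31). Let first $\min(n,N)\to\infty$, then $\epsilon\to0$, and then $\rho\to\infty$. All bounds are uniform in $\nu$, so this proves the lower bound in (i).

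In particular, $R_p^*\ge V_p/2$ whenever $n,N\ge N_0$, for some $N_0$. The minimax risk is nonincreasing in $N$, because measurements may be discarded. Also $K_p$ changes only by a bounded factor as $N$ ranges over $4,\ldots,N_0$. Together with Lemma 2, this completes (iii). □

*Proof of Theorem 2.* Let $K=K_0$ and $\Lambda=Ks$. The right-hand side of (15) is of order $Ks^2/n=K^{1-2a-2b}$. Since $\Lambda^4/n\le CK^{4-2b}$ and $b>2$, Steps 1 and 2 of the proof of Lemma 4 apply unchanged. Lemma 3 bounds $(\alpha^*-\alpha)^2$ by the required order, and the complement of $\Omega_1$ contributes $O(n^{-2})$.

The value of $\Phi$ at the mean curve is $(1,0,-I)$. Put $f=\mathcal M^{-1}(1,0,-I)$, so that $\|f\|^2\le CK$ and $f^{(1)}=0$. On $\Omega_1$,
$$
\hat g(P_M\mu)-\alpha^*=\langle f,\zeta\rangle-\langle(\hat{\mathcal M}-\mathcal M)^Tf,\hat{\mathcal M}^{-1}\zeta\rangle. \tag{32}
$$
Let $F=G_M^{-1/2}f^{(2)}G_M^{-1/2}$ and $v(t)=\sigma^2+\{X(t)-\tilde X(t)\}^2$. The conditional covariance of $Z_j$ is at most $\int v\psi\psi^T$. The decomposition used in (28) therefore gives
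$$
E(\langle f,\Phi_A\rangle^2\mid X,\tilde X)\le\langle f,\Phi\rangle^2+\frac CN\int v(t)(FX^c)(t)^2dt+\frac C{N^2}\iint v(t)v(t')F(t,t')^2dt\,dt' .
$$
By the inequalities of Minkowski, Hölder and Whittle, the $L^2$ norm of the right-hand side is
$$
\lesssim\|f\|^2+N^{-1}\mathrm{tr}(FGF)+N^{-2}\|F\|^2\lesssim Ks^2 .
$$
Given $(X,\tilde X)$, the vector $\Phi_A$ is independent of $(e+r,\Phi_B)$. Hence
$$
E\langle f,\zeta\rangle^2\lesssim Ks^2/n,\qquad E\|(\hat{\mathcal M}-\mathcal M)^Tf\|^2\lesssim Ks^2\Lambda^2/n .
$$
As $\|\hat{\mathcal M}^{-1}\zeta\|\lesssim\Lambda^{-1}$ on $\Omega_1$, the mean square of (32) on that event is $\lesssim Ks^2/n$.

On $\Omega_1$, the gradient and Hessian of $\hat g$ at $P_M\mu$ have mean squares $\lesssim1+K^{2a}\Lambda^2/n\lesssim1$. They are independent of $\hat\mu$, and $\|\hat\mu-P_M\mu\|_4^2\lesssim K/n$. Evaluating $\hat g$ at $\hat\mu$ thus adds a mean square error $\lesssim K/n$. This proves (15).

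For the lower bound use the Gaussian model with $p=2$, $G=D$ and $\sigma=\sigma_e=1$, and round $K$ to an integer. Then $w_t=\sum_kd_k\psi_k(t)\psi_k$, where $d_k=\tau\lambda_k/(\lambda_k+\tau)$ and $Nd_K^2\le(K^as)^{-1}$. Let $h$ be the diagonal kernel whose nonzero entries are
$$
h_{kk}=cK^{-b-1/2}\epsilon_kd_K^2/d_k^2\qquad(K<k\le3K).
$$
Take $\epsilon_k=1$, except that $\epsilon_k=-1$ for $K<k\le2K$ when $N<K$. Since $d_k\asymp d_K$ in this range, $h\in\Theta_2$ for small $c$.

In both cases $(\sum_k\epsilon_k)^2\le4KN$, so (A4) gives $\|\sum_k\epsilon_k\psi_k^2\|^2\le CKN$. Consequently
$$
\mathcal E(h)+\langle h,J^{\otimes2}h\rangle\le CK^{-2b}(K^as)^{-2}\le C/n,\qquad\|g_h(X)\|_2^4\le CK^{-4a-4b}\le C/n .
$$
By Lemma 5, the sample information for $t$ in the family $\gamma=th$, $|t|\le1$, is bounded. The intercept in this family is $-t\,\mathrm{tr}(Dh)$. The van Trees inequality therefore bounds its minimax risk below by $c\{\mathrm{tr}(Dh)\}^2$.

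If $N\ge K$, all entries of $h$ are nonnegative and $\mathrm{tr}(Dh)\ge cK^{1/2-a-b}$. If $N<K$, then $\lambda_k/\tau\le K^{1-a}\to0$, so $d_k/\lambda_k\to1$ uniformly for $K\le k\le3K$. The same bound then follows from $\sum_k\epsilon_kk^a\ge cK^{a+1}$. □

*Proof of Corollary 1.* In orthonormal coordinates, $\mathcal I(J_m)^{-1}$ is diagonal. With $v_k=\lambda_k^{-1}+\tau\lambda_k^{-2}$, its entries are $\sigma_e^2v_k/n$ for $p=1$, and $\sigma_e^2v_kv_l/(2n)$, $k\le l$, for $p=2$.

The diagonal part of $L$ is an average of its conjugates by sign changes of the coordinates. By convexity, the minimum in (21) is thus attained by a diagonal $L$. For a given bias bound $R^2x^{-2b}$, the variance is smallest at $L=(I-x^{-b}W)_+$. Letting $m\to\infty$ gives
$$
V_2=\min_{x>0}\Big[R^2x^{-2b}+\frac{\sigma_e^2}{2n}\sum_{k\le l}v_kv_l\{1-x^{-b}(k^2+l^2)^{b/2}\}_+^2\Big],
$$
with the analogous single sum for $V_1$.

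Both this minimum and the one in (16) are attained at $x\asymp K\to\infty$. In that range the sums are uniformly equivalent to the corresponding integrals. These are evaluated using $\int_0^1r^{t-1}(1-r^b)^2dr=c(t)$ and, for $p=2$, polar coordinates. Theorem 1(i) completes the proof. □

## REFERENCES

CARDOT, H. & JOHANNES, J. (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis* **101**, 395–408.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

GUPTA, N. & SAMPATH, S. (2025). Convergence analysis of function-on-function polynomial regression model. arXiv:2512.00549.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

HAUSMAN, J. A., NEWEY, W. K., ICHIMURA, H. & POWELL, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics* **50**, 273–295.

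HOLZLEITNER, M. & PEREVERZYEV, S. V. (2024). On regularized polynomial functional regression. *Journal of Complexity* **83**, 101853.

HORVÁTH, L. & REEDER, R. (2013). A test of significance in functional quadratic regression. *Bernoulli* **19**, 2120–2151.

MEISTER, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics* **39**, 1471–1495.

PATHAK, R., WAINWRIGHT, M. J. & XIAO, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics* **52**, 2816–2850.

PILZ, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *Journal of Statistical Planning and Inference* **13**, 297–318.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16**, 120–133.

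SUN, Y. & WANG, Q. (2020). Function-on-function quadratic regression models. *Computational Statistics & Data Analysis* **142**, 106814.

VAN TREES, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* **5**, 302–305.

YAN, S. & YAO, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

YAN, S. & YAO, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

YAO, F. & MÜLLER, H.-G. (2010). Functional quadratic regression. *Biometrika* **97**, 49–64.

YAO, F., MÜLLER, H.-G. & WANG, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.

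ZHOU, H., YAO, F. & ZHANG, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* **110**, 381–393.
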